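# Deciding from a Sufficient Statistic: The Value of Arrival Order in Online Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online linear programming with i.i.d. customers, the unordered set of past customers is sufficient for learning, but it does not reveal the remaining inventory. We determine how well one can decide from this statistic alone. In the worst case, every such policy has $\Omega(\sqrt T)$ regret, even on non-degenerate instances with three customer types. On a fixed instance, the barrier can be broken. Under a dual error bound of order $\gamma$ with a unique optimum, one randomized policy has expected regret $\tilde O(T^{\gamma/(2\gamma+2)})$ for almost every seed. This exponent is optimal even if the distribution is known. We also find the value of partial order information. Under quadratic growth, a policy that knows the order of the last $M$ arrivals has optimal regret $\tilde\Theta(\min\{\sqrt T,T/M\})$ in the worst case and $\tilde\Theta(\min\{T^{1/3},\sqrt{T/M}\})$ on a fixed instance.

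## 1 Introduction

This paper asks whether the information needed to learn an online linear program (OLP) is enough to solve it. In OLP, $T$ customers arrive one at a time, and each offers a reward for a bundle of limited resources. Every request must be answered immediately. Performance is measured against the best allocation in hindsight.

Gao, Ge, Sun, Xue and Ye [1] identify a dilemma between learning and decision-making. On a multisecretary problem, the subgradient method with stepsize $1/(\mu t)$ learns the optimal price quickly, yet its regret exponent is at least $1/2$. By giving the two tasks to different algorithms, they obtain $\tilde O(T^{(\gamma-1)/(2\gamma-1)})$ regret under a dual error bound of order $\gamma$. Their negative result concerns one recursion, and Lyu [4] has since obtained $O(\log T)$ regret under non-degeneracy from a single recursion that reads the inventory. This leaves open whether the dilemma reflects a limitation of learning itself.

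Sufficiency makes the question precise. Any estimator based on i.i.d. data can be simulated from the unordered sample. We call a policy *order-blind* if it uses only this sample, the current customer and a random seed. Such a policy can match any learner and may use unlimited computation. However, it has no record of its earlier decisions, because those depend on the arrival order. **Can an order-blind policy beat $\sqrt T$, and how much of the order is needed to do better?**

### 1.1 Contributions

- We prove that every order-blind policy has worst-case regret $\Omega(\sqrt T)$, for every $\gamma$. When $\gamma=2$, knowing the order of the last $M$ arrivals changes the minimax regret to $\tilde\Theta(\min\{\sqrt T,T/M\})$. Thus the last $\sqrt T$ positions give no polynomial gain.
- We show that this barrier disappears on a fixed instance. With a seed drawn once, an order-blind policy almost surely has expected regret $\tilde O(T^{\gamma/(2\gamma+2)})$. This matches the exponent of [1] at $\gamma=2$ and improves on it for $\gamma>2$, without observing the inventory. We prove a matching lower bound, and for $\gamma\ge2$ we determine the dependence on $M$.

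**Table 1.** Regret bounds. The upper bounds shown assume quadratic growth or stronger conditions.

| Paper | Policies | Regret |
|---|---|---|
| [6] | Ignore past customers | $\Omega(\sqrt T)$ |
| [5] | Dual-based, no budget updates | $\Omega(\sqrt T)$ |
| [1] | Two subgradient paths | $O(T^{1/3})$ |
| [3, 4] | Unrestricted | $\Theta(\log T)$ |
| This paper | Order-blind, worst case | $\tilde\Theta(\sqrt T)$ |
| This paper | Order-blind, fixed instance | $\tilde\Theta(T^{1/3})$ |
| This paper | Last $M$ in order, worst case | $\tilde\Theta(\min\{\sqrt T,T/M\})$ |
| This paper | Last $M$ in order, fixed instance | $\tilde\Theta(\min\{T^{1/3},\sqrt{T/M}\})$ |

**Related literature.** The logarithmic guarantees in [2–5] use the remaining inventory. Besides [1], the closest lower bounds are those of Arlotto and Gurvich [6] for non-adaptive policies and of Ma et al. [5] for dual-based algorithms that do not update the budget. Order-blind policies can react to the data in arbitrary ways, and our upper bound shows that this freedom matters. The class contains the policy that solves the empirical dual at the nominal budget in each round. With symmetric tie-breaking, it also contains the tentative decisions of Kesselheim et al. [7]. The recursion studied in [1] is not exactly symmetric, so our lower bound complements theirs.

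**Restricted histories.** Schneider and Vodrahalli [8] show that stationary symmetric algorithms with bounded recall fail in adversarial online learning. Their algorithms discard old data, whereas ours lose only its order. The online-history independent algorithms of [9] make tentative decisions without using other online requests at all.

**Techniques.** We stabilize a learned rule through shared randomness, as in replicable learning [10], using the exponential perturbation of [11]. Correcting an allocation late in the horizon goes back to [12]. Our tracking routine is a form of re-solving [2, 13], restarted periodically as in [8]. The worst-case lower bound integrates by parts against a prior, as in the van Trees inequality [14]. Power-law multisecretary instances appear in [15].

**Structure of the paper.** Section 2 gives the model. Section 3 develops the lower bounds. Section 4 constructs the policies and states the main theorems. The appendices contain the proofs.

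## 2 Online linear programming with limited order information

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for an $L^p$ norm, and $[\cdot]_+$ for the coordinatewise positive part. The symbols $C,\lesssim,\asymp$ involve constants that depend only on the parameters in A1–A4 below. The notation $\tilde O$ also hides a power of $\log T$. Let $\kappa=\gamma/(\gamma-1)$, with $\kappa=\infty$ if $\gamma=1$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.1 OLP and performance metric

Customer $z_t=(c_t,a_t)\in\mathbb R\times\mathbb R^m$ receives a decision $x^t\in[0,1]$. The budget is $b=Td$. Regret and violation are
$$r=\max\Big\{\sum_t c_tx_t:\sum_ta_tx_t\le b,\ x\in[0,1]^T\Big\}-\sum_tc_tx^t,\qquad v=\Big\|\Big[\sum_ta_tx^t-b\Big]_+\Big\|.$$
Following [1], we study $\mathcal R=\mathbb E[r+v]$ and also call it regret. The expected dual function is
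$$f(y)=\langle d,y\rangle+\mathbb E[c-\langle a,y\rangle]_+,$$
and $f_T$ is its empirical version. By LP duality, the hindsight optimum equals $T\min_{y\ge0}f_T(y)$.

### 2.2 Order memory

A policy consists of measurable maps $x^t=\pi_t(z_1,\dots,z_t,\omega)$, where $\omega$ is an independent seed. The maps may depend on $T,d,\gamma$ and the bounds in A2–A3.

**Definition 2.1.** A policy has *order memory* $M\in\{1,\dots,T\}$ if each $\pi_t$ is symmetric in $z_1,\dots,z_{t-M}$. It is *order-blind* if $M=1$.

Order-blindness costs nothing for learning. Given any policy, in each round we can sort the past, shuffle it afresh, and run the policy on the result. This preserves the law of each price estimate and of each pair $(z_t,x^t)$. Only the dependence between rounds changes.

### 2.3 Main assumptions

We use the assumptions of [1], with a unique dual optimum.

- **A1.** The customers are i.i.d. with law $\mathcal P$.
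- **A2.** $|c|\le\bar c$ and $\max_i|a_i|\le\bar a$ almost surely.
- **A3.** $0<\underline d\le d_i\le\bar d$ for all $i$.
- **A4.** The function $f$ has a unique minimizer $y^\star$ over $y\ge0$. For some $\mu>0$ and $\gamma\ge1$, we have $f(y)-f(y^\star)\ge\mu\|y-y^\star\|^\gamma$ whenever $y\ge0$ and $\|y\|\le1+\bar c/\underline d$.

An *instance* is a pair $(\mathcal P,d)$. Since $\langle d,y^\star\rangle\le f(0)\le\bar c$, we have $\|y^\star\|\le\bar c/\underline d$.

## 3 Limits of symmetric decisions

A good policy must offset a surge of demand near the end of the horizon. A symmetric policy cannot tell a late surge from an early one. This section quantifies the conflict. We fix the seed throughout, and no constant depends on it.

### 3.1 Hard instances

Take $m=1$, $a_t=1$ and $d=1/2$. Let $c_t=\psi(g_t)$, where $g_t=\theta+G_t$ and the $G_t$ are independent standard normal variables. Define $\mathcal P_{\gamma,\theta}$ as follows.

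- For $\gamma=2$, let $\psi=\Phi$ and $\theta\in[-1,1]$. At $\theta=0$ this is the uniform example of [1].
- For $\gamma=1$, let $\psi(g)=\frac12\mathbb I\{g>-2\}+\frac12\mathbb I\{g>2\}$ and $\theta\in[-1,1]$.
- For other $\gamma$, let $\psi(g)=\frac12+\frac12\operatorname{sgn}(g)\min\{|g|,1\}^{\kappa-1}$ and $\theta=0$.

In each case $y^\star=\psi(\theta)$. Define
$$N=\sum_tx^t,\qquad L_t=[c_t-y^\star]_+-(c_t-y^\star)x^t\ge0,\qquad \Lambda=\mathbb E\Big[|N-b|+\sum_tL_t\Big].$$

**Lemma 3.1 (Reduction).** *These instances satisfy A1–A4 uniformly in $\theta$, and*
$$\Lambda\lesssim\mathcal R+C\max\{1,T^{1-\kappa/2}\}.\tag{1}$$
*The same bound holds with $\mathcal R$ replaced by the regret of the feasible policy obtained by truncating decisions when the inventory runs out.*

Consequently, all our lower bounds survive an external feasibility check.

### 3.2 The response to late demand

Let $B$ consist of the last $k$ rounds, where $1\le k\le T/2$. Set $\beta_0=\varphi(3)$ and $\lambda=\sqrt{\beta_0/k}$. Write $\mathbb E_{t-1}$ for expectation given $g_1,\dots,g_{t-1}$, and define
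$$u_t=\mathbb E_{t-1}x^t-\tfrac12,\qquad \sigma_J=\sin\Big(\lambda\sum_{i\in J}G_i\Big),\qquad J_t=B\cap[1,t-M].$$
Here $u_t$ is the policy's adjustment to its acceptance rate, and $\sigma_J$ is a bounded measure of excess demand in $J$. The size of the adjustments and their response to late demand are
$$U=\sum_{t\in B}\|u_t\|_\kappa,\qquad D=-\sum_{t\in B}e^{-\lambda^2(T-t)/2}\,\mathbb E[u_t\sigma_{J_t}].$$

**Lemma 3.2 (A response is necessary).** *We have $U\lesssim k^{1/\gamma}\Lambda^{1/\kappa}$, read as $U\le k$ if $\gamma=1$. Moreover,*
$$D\ge\tfrac12\beta_0^{3/2}\sqrt k-C\Big(1+\Lambda+\sqrt{(M-1)/k}\;U\Big).$$

**Lemma 3.3 (Symmetry limits the response).** *Suppose the policy has order memory $M$.*

*(a) For each $\theta$, we have $|D|\lesssim\sqrt{k/T}\,U$.*

*(b) Let $\gamma\in\{1,2\}$, and let $w$ be a $C^1$ probability density on $\mathbb R$ supported in $[-1,1]$. If the policy does not depend on $\theta$, then*
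$$\Big|\int wD\,d\theta\Big|\lesssim k^{1/4}+(1+\|w'\|_1)\frac{k^{3/2}}T+\sqrt{\frac{M-1}k}\int wU\,d\theta.$$

Part (a) says that a policy reacting to the last block must react to every block, which is costly. Part (b) adds an obstacle that no cost can overcome: a symmetric statistic cannot distinguish a fluctuation of the sample from a small change in $\theta$.

## 4 Improved regret without the arrival order

An order-blind policy can compute what a fixed rule *would have consumed* on the entire past. Our policy makes its true consumption agree with this quantity.

### 4.1 Decision rules and regret decomposition

Assume $T\ge4$ and reject the first two customers. Divide the other rounds into epochs $(s,s']$ with $s=2^j$. Take $s'=2s$, except that the last epoch has $s'=T\in[2s,4s)$.

Fix an epoch and set
$$H=2\bar c/\underline d+2\bar d+\bar a,\qquad \mathcal G=[-H,H]^m\cap s^{-2}\mathbb Z^m.$$
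As in Robinson's normal map [16], a vector $p$ encodes a price $[p]_+$ and a slack $[-p]_+$. Its decision and excess consumption are
$$x_p(z)=\min\{1,\,s[c-\langle a,[p]_+\rangle]_+\},\qquad h_p(z)=a\,x_p(z)+[-p]_+-d.$$
Put $h(p)=\mathbb Eh_p(z)$, and define the loss
$$\ell(p)=f(y^\star)-\mathbb E[c\,x_p(z)]+\langle y^\star,h(p)\rangle.$$
Our policies choose $p_t\in\mathcal G$ before seeing $z_t$ and play $x^t=x_{p_t}(z_t)$. The *cost* of the epoch is
$$\mathbb E\Big[\sum_{s<t\le s'}\ell(p_t)+\Big\|\sum_{s<t\le s'}h_{p_t}(z_t)\Big\|\ \Big|\ \omega\Big].$$

**Lemma 4.1.** *Under A1–A4, the following hold.*

*(a) If $\|u\|\le\underline d/2$, some $p\in\mathcal G$ satisfies $\|h(p)-u\|\lesssim1/s$.*

*(b) For $p\in\mathcal G$, we have $0\le\ell(p)\le C$. If $\gamma>1$, then $\ell(p)\lesssim1/s+\|h(p)\|^\kappa$. If $\gamma=1$, then $\ell(p)\le1/s$ whenever $\|h(p)\|$ is below a positive constant.*

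*(c) Both $\mathbb E[r\mid\omega]$ and $\mathbb E[v\mid\omega]$ are at most $C(1+\text{the sum of the epoch costs})$.*

Let $W_t(p)=\sum_{i=1}^th_p(z_i)$, which is symmetric in the first $t$ customers. Set $\varepsilon=j/\sqrt s$ and define
$$\mathcal E=\big\{\|W_t(p)/t-h(p)\|\le\varepsilon\ \text{ for all }p\in\mathcal G,\ s\le t\le s'\big\}.$$
Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le s^{C}e^{-j^2/C}\le s^{-2}$ for large $j$.

To *aim at* $u$ in round $t$ means to choose $p_t\in\mathcal G$ minimizing $\|W_{t-1}(p)/(t-1)-u\|$. All ties are broken in a fixed order. For large $j$, Lemma 4.1(a) gives
$$\|h(p_t)-u\|\le3\varepsilon\qquad\text{on }\mathcal E,\text{ provided }\|u\|\le\underline d/2.\tag{2}$$

### 4.2 Learning a rule that does not change

The policy must recover the same rule in every round, although its sample keeps growing. Let the seed consist of independent unit exponential variables $\omega_{j,p}$, and define
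$$\hat q_t=\arg\min_{p\in\mathcal G}\big\{\|W_t(p)/t\|-j^2\varepsilon\,\omega_{j,p}\big\}.$$

**Lemma 4.2 (Stability).** *Fix an instance. For almost every $\omega$ and all sufficiently large $j$, there is $q\in\mathcal G$, not depending on the customers, such that $\|h(q)\|\le2j^4\varepsilon$. On $\mathcal E$, it satisfies*
$$\hat q_t=q\quad\text{and}\quad\|W_t(q)\|\le12j^5\sqrt s\qquad(s\le t\le s').$$

### 4.3 Opening and closing an epoch

Using $q$ throughout the epoch would create excess consumption $W_{s'}(q)-W_s(q)$. The policy knows each term at the corresponding time, but never knows both together. It therefore cancels them separately.

> **Algorithm 1 (One order-blind epoch).** Set $n=\lceil j^7s^{\gamma/(\gamma+1)}\rceil$. If $2n>s$, always aim at $0$. Otherwise:
>
> 1. **Open.** In the first $n$ rounds, aim at $+W_{t-1}(\hat q_{t-1})/n$.
> 2. **Hold.** For $s+n<t\le s'-n$, use $p_t=\hat q_{t-1}$.
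> 3. **Close.** In the last $n$ rounds, aim at $-W_{t-1}(\hat q_{t-1})/n$.

The opening window deliberately creates the imbalance that $q$ would have accumulated before the epoch. After that window, $W_t(q)$ serves as an inventory counter. A longer window makes the adjustments cheaper, but leaves more noise uncorrected.

**Lemma 4.3.** *Under A1–A4, for almost every $\omega$ and all sufficiently large $j$, Algorithm 1 has cost $\tilde O(s^{\gamma/(2\gamma+2)})$.*

### 4.4 Using order memory

Consider a block $(t_0,t_0+l]$ within an epoch, with $l\le M$. Let $\zeta(z)\in\mathbb R^m$ be a target function determined by the seed and the unordered first $t_0$ customers. Let $\bar\zeta$ be its mean under $\mathcal P$.

To *track* $\zeta$ means to aim at $-S_i/(l-i)$ in round $t_0+i+1$, where
$$S_i=\sum_{t_0<t\le t_0+i}\big(h_{p_t}(z_t)-\zeta(z_t)\big).$$
These decisions are symmetric in the first $t_0$ customers, so they have order memory $M$.

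**Lemma 4.4 (Tracking).** *Let $\gamma\ge2$ and let $j$ be large. Suppose $\|\zeta-\bar\zeta\|\le C$, and suppose $\|\bar\zeta\|\le\Delta\le C/j^2$ on $\mathcal E$. Then on $\mathcal E$, outside an event of probability at most $s^{-3}$,*
$$\sum_{t_0<t\le t_0+l}\ell(p_t)+\|S_l\|=\tilde O(l^{1-\kappa/2}+l\Delta^\kappa).$$

### 4.5 Main results

**Theorem 4.1 (Worst case).** *Suppose either $M=1$ and $\gamma\ge1$, or $\gamma=2$.*

*(a) A deterministic policy with order memory $M$ has*
$$\mathcal R\le\tilde O\big(\min\{\sqrt T,T/M\}\big)$$
*uniformly over instances satisfying A1–A4 with given parameters.*

*(b) For each interval $I\subseteq[-1,1]$ of positive length, there is $\epsilon>0$ such that every policy with order memory $M\le\epsilon T$ has*
$$\sup_{\theta\in I}\mathcal R(\mathcal P_{2,\theta})\ge\epsilon\min\{\sqrt T,T/M\}.$$
*For $M=1$, the same holds for $\mathcal P_{1,\theta}$, which satisfies A4 for every $\gamma\ge1$.*

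For the fixed-instance result, define
$$\rho(T,M)=\min\Big\{T^{\frac{\gamma}{2\gamma+2}},\ \sqrt T\,M^{-\frac1{2\gamma-2}}\Big\},$$
with $\rho(T,1)=T^{1/4}$ when $\gamma=1$.

**Theorem 4.2 (Fixed instance).** *Suppose either $M=1$ and $\gamma\ge1$, or $\gamma\ge2$.*

*(a) There are policies with order memory $M$, sharing one seed for all $T$ and $M$, such that for every instance satisfying A1–A4 and almost every $\omega$,*
$$\mathbb E[r+v\mid\omega]\le\tilde O(\rho(T,M)).$$
*The policies know neither $\mathcal P$ nor $\mu$. The hidden constant depends on the instance and on $\omega$.*

*(b) There is $\epsilon=\epsilon(\gamma)>0$ such that, on each $\mathcal P_{\gamma,\theta}$, every policy with order memory $M\le\epsilon T$ has*
$$\mathbb E[r+v\mid\omega]\ge\epsilon\,\rho(T,M)$$
*for every $\omega$. This holds even if the policy knows the distribution.*

The theorems are compatible because the exceptional instances depend on the seed and the horizon. For a policy specified at all horizons, they give a contrast between measure and category.

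**Corollary 4.1.** *On the family $\mathcal P_{2,\theta}$, some deterministic order-blind policy has regret $\tilde\Theta(T^{1/3})$ for Lebesgue-almost every $\theta$. Yet every order-blind policy has a dense $G_\delta$ set of parameters at which its regret exceeds $\sqrt T/\log T$ for infinitely many $T$.*

**Remark 4.1.** By Theorem 4.1, a uniform $O(T^{1/3})$ guarantee requires $M\gtrsim T^{2/3}$. This is the reciprocal of the exploitation stepsize in [1], the time scale on which that method forgets its past.

## 5 Conclusion

The empirical distribution contains everything needed for learning, but deciding from it alone costs $\sqrt T$ in the worst case. On a fixed instance, a stable learned rule can act as an inventory counter, and the optimal exponent becomes $\gamma/(2\gamma+2)$.

Our upper bounds concern information rather than speed. They use fractional decisions and search a grid of size $T^{O(m)}$. First-order implementations remain open, as does the dependence on $M$ for exponents outside the ranges of the two theorems.

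## References

1. W. Gao, D. Ge, C. Sun, C. Xue, Y. Ye. Beyond $O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761.
2. X. Li, Y. Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. *Oper. Res.*, 2022.
3. R. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Oper. Res.*, 2025.
4. J. Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263.
5. W. Ma, Y. Cao, D. Tsang, D. Xia. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399.
6. A. Arlotto, I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 2019.
7. T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *STOC*, 2014.
8. J. Schneider, K. Vodrahalli. Online learning with bounded recall. *ICML*, 2024.
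9. M. Faw, S. Singla, Y. Wang. Online allocation using few samples. arXiv:2609.17343.
10. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
11. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
12. M. Reiman, Q. Wang. An asymptotically optimal policy for a quantity-based network revenue management problem. *Math. Oper. Res.*, 2008.
13. S. Jasin, S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*, 2012.
14. R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
15. O. Besbes, Y. Kanoria, A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. *Oper. Res.*, 2024.
16. S. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 1992.
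17. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
18. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

# Appendix

## A Proof of results in Section 3

### A.1 Auxiliary results

We use three standard inequalities.

- **Hoeffding–Azuma.** Martingale differences with $|X_i|\le b_i$ satisfy $\mathbb P(|\sum_i X_i|>x)\le2\exp(-x^2/(2\sum_i b_i^2))$. We apply this coordinatewise to vectors.
- **Sampling without replacement [17].** A hypergeometric count $X$ from $l$ draws satisfies $\mathbb P(|X-\mathbb EX|>x)\le2e^{-2x^2/l}$.
- **Dvoretzky–Kiefer–Wolfowitz [18].** The uniform distance $K_T$ between a distribution function and its empirical version satisfies $\mathbb P(K_T>x)\le2e^{-2Tx^2}$.

### A.2 Proof of Lemma 3.1

Almost everywhere, $f'(y)=\frac12-\mathbb P(c>y)$. For $\gamma>1$, the difference $c_t-y^\star$ has the sign of $G_t$, and
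$$|c_t-y^\star|\asymp\min\{|G_t|,1\}^{\kappa-1}.\tag{3}$$
Hence $|f'(y)|\gtrsim|y-y^\star|^{\gamma-1}$ on $[0,3]$. For $\gamma=1$, we have $|f'|\ge\frac12-\Phi(-1)$. In both cases $f'$ has the sign of $y-y^\star$, so integration gives A4.

Let $\Gamma=T(f_T(y^\star)-\min_{y\ge0}f_T(y))$. Duality gives
$$r=y^\star(b-N)+\sum_tL_t-\Gamma.\tag{4}$$
Since $y^\star\in[\Phi(-1),\Phi(1)]$, adding $v=[N-b]_+$ yields $\Lambda\lesssim\mathcal R+\mathbb E\Gamma$.

The function $f_T$ has a minimizer in $[0,1]$, and $|f_T'-f'|\le K_T$. Therefore
$$\Gamma\le T\sup_{0\le\delta\le1}(K_T\delta-\mu\delta^\gamma).$$
This is at most $CTK_T^\kappa$ if $\gamma>1$, and at most $T\,\mathbb I\{K_T>\mu\}$ if $\gamma=1$. The tail bound for $K_T$ proves (1).

For the truncated policy, let $\tau$ be the round in which the inventory runs out, with $\tau=T$ if it never does. Mark its quantities with tildes. It rejects everyone after the stopping time $\tau$, so
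$$\mathbb E\sum_t\tilde L_t\ge\mathbb E[T-\tau]\,\mathbb E[c-y^\star]_+\gtrsim\mathbb E[T-\tau].$$
The two policies agree before $\tau$. Thus $\Lambda\le\tilde\Lambda+2\mathbb E[T-\tau+1]\lesssim\tilde\Lambda+1$. Apply (1) to the truncated policy. ∎

### A.3 Proof of Lemma 3.2

Let $\ell_t=\mathbb E_{t-1}L_t$ and $\beta_t=\mathbb E_{t-1}[x^tG_t]$, so that $|\beta_t|\le1$. We first show
$$\beta_t\ge\beta_0-C\ell_t,\qquad\text{and}\qquad |u_t|^\kappa\lesssim\ell_t\ \text{ if }\gamma>1.\tag{5}$$

Suppose $\gamma>1$. Put $e_t=|x^t-\mathbb I\{G_t>0\}|$ and $\bar e=\mathbb E_{t-1}e_t\ge|u_t|$. Then $L_t=e_t|c_t-y^\star|$. Since $\mathbb P(|G_t|\le x)\le x$, restricting to $|G_t|>\bar e/2$ and using (3) gives $\ell_t\gtrsim\bar e^\kappa$. For $\delta\in(0,1)$, (3) also gives
$$\beta_t\ge\varphi(0)-\mathbb E_{t-1}[e_t|G_t|]\ge\varphi(0)-\delta-\mathbb E\big[|G_t|\mathbb I\{|G_t|>1/\delta\}\big]-C_\delta\ell_t.$$
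A small fixed $\delta$ proves (5).

Suppose $\gamma=1$. Given the past, let $x_0,x_{1/2},x_1$ be the decisions for the three possible rewards. Then
$$\beta_t=(x_{1/2}-x_0)\varphi(2+\theta)+(x_1-x_{1/2})\varphi(2-\theta)\ge\beta_0-x_0-(1-x_1).$$
Also $\ell_t\ge\frac12\Phi(-3)(x_0+1-x_1)$, which proves (5).

The bound on $U$ follows from (5) and Hölder's inequality, or from $|u_t|\le1$ when $\gamma=1$.

Next, $\sigma_B$ is centered, bounded by one, and independent of decisions before $B$. Hence
$$\Lambda\ge\mathbb E[(N-b)\sigma_B]=\sum_{t\in B}\mathbb E[(x^t-\tfrac12)\sigma_B].$$
Let $Z_t=\lambda\sum_{i\in B\setminus\{t\}}G_i$. Expand $\sigma_B=\sin(Z_t+\lambda G_t)$ in $G_t$ and integrate over $G_t$. This gives
$$\mathbb E[(x^t-\tfrac12)\sigma_B]\ge\mathbb E[u_t\sin Z_t]+\lambda\mathbb E[\beta_t\cos Z_t]-\lambda^2/4.$$
By (5),
$$\mathbb E[\beta_t\cos Z_t]\ge\mathbb E\beta_t-\tfrac12\mathbb EZ_t^2\ge\tfrac12\beta_0-C\mathbb E\ell_t.$$
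Integrating over the arrivals after $t$ gives
$$\mathbb E[u_t\sin Z_t]=e^{-\lambda^2(T-t)/2}\,\mathbb E[u_t\sigma_{B\cap[1,t-1]}].$$
Finally, $\|\sigma_{B\cap[1,t-1]}-\sigma_{J_t}\|_\gamma\lesssim\lambda\sqrt{M-1}$, because sine is 1-Lipschitz. Apply Hölder's inequality and sum over $t\in B$. ∎

### A.4 Proof of Lemma 3.3

Terms with $J_t=\emptyset$ vanish. Fix any other $t$, and write $J=J_t$, $l=|J|\le k$ and $n=t-M\ge T/2$. The variable $u_t$ is symmetric in $g_1,\dots,g_n$.

**Part (a).** Choose $\lfloor n/k\rfloor\ge T/(4k)$ disjoint subsets of $\{1,\dots,n\}$, each of size $l$. By symmetry, $\mathbb E[u_t\sigma_J]$ is unchanged if $\sigma_J$ is replaced by the average of $\sigma_K$ over these subsets. These variables are independent, centered and bounded. Their average therefore has $L^\gamma$ norm $O(\sqrt{k/T})$. Apply Hölder's inequality and sum over $t$.

**Part (b).** Define $\bar u(\theta)=\mathbb E_\theta[u_t\mid g_1,\dots,g_n]$. This is a symmetric function of these data, bounded by $1/2$, and $\mathbb E_\theta[u_t\sigma_J]=\mathbb E_\theta[\bar u\sigma_J]$. Hold the data fixed and differentiate the Gaussian density of $g_{n+1},\dots,g_t$:
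$$\bar u'(\theta)=\mathbb E_\theta\Big[\beta_t+u_t\sum_{i=n+1}^{t-1}G_i\ \Big|\ g_1,\dots,g_n\Big].$$
Since $\kappa\ge2$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\theta|\bar u'(\theta)|\le1+\sqrt{M-1}\,\|u_t\|_\kappa.\tag{6}$$

Let $\bar g=n^{-1}\sum_{i\le n}g_i$, $Y_J=\lambda\sum_{i\in J}(g_i-\bar g)$ and $\alpha=\lambda l\le\sqrt k$. Then
$$\sigma_J=\sin Y_J\,\cos(\alpha(\bar g-\theta))+\cos Y_J\,\sin(\alpha(\bar g-\theta)).\tag{7}$$

*First term.* The factor $\bar u\cos(\alpha(\bar g-\theta))$ is bounded and symmetric. We may therefore replace $\sin Y_J$ by its average $A$ over all $l$-subsets of $\{1,\dots,n\}$.

Let $K,K'$ be independent uniform $l$-subsets. Given these sets, $Y_K$ and $Y_{K'}$ are centered and jointly Gaussian. They have a common variance $\nu$ that does not depend on the sets, and covariance
$$\varrho=\lambda^2\big(|K\cap K'|-l^2/n\big).$$
The product formula for sines gives $\mathbb EA^2=e^{-\nu}\mathbb E\sinh\varrho$. Here $\mathbb E\varrho=0$ and $|\varrho|\le1$. Using $|\sinh\varrho-\varrho|\le|\varrho|^3$ and the hypergeometric tail bound,
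$$\mathbb EA^2\le\mathbb E|\varrho|^3\lesssim\lambda^6l^{3/2}\lesssim k^{-3/2}.$$
Thus the first term of (7) contributes $O(k^{-3/4})$ for each $\theta$.

*Second term.* Let $\varphi_n$ be the $N(0,1/n)$ density. The joint density of $g_1,\dots,g_n$ is $\varphi_n(\bar g-\theta)$ times a factor free of $\theta$. Define
$$Q(x)=\int_x^\infty\sin(\alpha y)\varphi_n(y)\,dy.$$
The integrand is odd, so $Q$ is even, and
$$|Q(x)|\le\alpha\int_{|x|}^\infty y\varphi_n(y)\,dy=\frac\alpha n\varphi_n(x).$$
Moreover, $\partial_\theta Q(\bar g-\theta)=\sin(\alpha(\bar g-\theta))\varphi_n(\bar g-\theta)$. For fixed data, $Y_J$ does not depend on $\theta$. Integrating by parts in $\theta$, then integrating over the data, bounds the second contribution in absolute value by
$$\frac\alpha n\int\mathbb E_\theta|(w\bar u)'|\,d\theta\le\frac{2\sqrt k}T\Big(\|w'\|_1+1+\sqrt{M-1}\int w\|u_t\|_\kappa\,d\theta\Big),$$
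where we used (6). Sum both contributions over $t\in B$ and use $2\sqrt k/T\le1/\sqrt k$. ∎

## B Proof of results in Section 4

In the cost estimates, expectations are conditional on the seed. The quantity inside an epoch's cost is always $O(s)$. Hence events of probability $O(s^{-2})$ contribute $O(1)$, and any fixed number of initial epochs contributes a constant.

### B.1 Proof of Lemma 4.1

**Part (a).** Let $\phi(x)=\int_0^x\min\{1,s[x']_+\}\,dx'$. Consider the convex, continuously differentiable function
$$F(y)=\langle d+u,y\rangle+\mathbb E\phi(c-\langle a,y\rangle),\qquad y\ge0.$$
We have $F(y)\ge(\underline d/2)\sum_iy_i$ and $F(0)\le\bar c$. Thus a minimizer $y$ exists, with coordinates at most $2\bar c/\underline d$.

Its gradient $\sigma=\nabla F(y)$ satisfies $0\le\sigma_i\le2\bar d+\bar a$ and $\sigma_iy_i=0$. Therefore $p=y-\sigma$ lies in $[-H,H]^m$, with $[p]_+=y$ and $[-p]_+=\sigma$. The formula for $\nabla F$ gives $h(p)=u$. Since $h$ is $O(s)$-Lipschitz, rounding $p$ to the grid proves the claim.

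**Part (b).** Boundedness is immediate. Nonnegativity follows from
$$\ell(p)=\mathbb E\big[[c-\langle a,y^\star\rangle]_+-(c-\langle a,y^\star\rangle)x_p\big]+\langle y^\star,[-p]_+\rangle.$$
Put $y=[p]_+$. We have $(c-\langle a,y\rangle)x_p\ge[c-\langle a,y\rangle]_+-1/s$ and $\langle y,[-p]_+\rangle=0$. Hence $\mathbb E[cx_p]\ge f(y)+\langle y,h(p)\rangle-1/s$, and
$$\ell(p)\le1/s+\|y-y^\star\|\,\|h(p)\|-\big(f(y)-f(y^\star)\big).$$
A4 applies to all $y\ge0$ within distance one of $y^\star$. By convexity, it extends to $[0,H]^m$ with a possibly smaller constant. Maximizing over $\|y-y^\star\|$ proves the claim.

**Part (c).** Weak duality gives
$$\mathbb Er\le Tf(y^\star)-\mathbb E\sum_tc_tx^t\le C+\mathbb E\sum_{t>2}\ell(p_t)-\Big\langle y^\star,\mathbb E\sum_{t>2}h_{p_t}(z_t)\Big\rangle.$$
Also $a_tx^t-d\le h_{p_t}(z_t)$ coordinatewise, so $v\le\|\sum_{t>2}h_{p_t}(z_t)\|$. Apply the triangle inequality over epochs. ∎

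### B.2 Proof of Lemma 4.2

Let $q$ minimize the population score $\|h(p)\|-j^2\varepsilon\omega_{j,p}$. Condition on all seed coordinates except $\omega_{j,p}$. The rule $p$ wins when this coordinate exceeds some threshold $A_p$. It wins by more than $2\varepsilon$ when the coordinate exceeds $A_p+2/j^2$.

For an exponential variable, the second probability is at least $e^{-2/j^2}$ times the first. Summing over $p$, the winning margin exceeds $2\varepsilon$ with probability at least $1-2/j^2$. In addition,
$$\mathbb P\big(\max_p\omega_{j,p}>j^2\big)\le e^{Cj-j^2}.$$
By Borel–Cantelli, almost surely and for all large $j$, the margin exceeds $2\varepsilon$ and $\max_p\omega_{j,p}\le j^2$.

For such $j$, Lemma 4.1(a) gives $\|h(q)\|\le C/s+j^4\varepsilon\le2j^4\varepsilon$. On $\mathcal E$, each empirical score is within $\varepsilon$ of its population score, so $\hat q_t=q$. Finally, $\|W_t(q)\|\le4s(\|h(q)\|+\varepsilon)\le12j^5\sqrt s$. ∎

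### B.3 Proof of Lemma 4.3

For large $j$ we have $2n\le s$. Write $W_t=W_t(q)$. On $\mathcal E$, every window target has norm at most $12j^5\sqrt s/n\le12/j^2$, so (2) applies.

Let $\xi_t=h_{p_t}(z_t)-h(p_t)$. These are bounded martingale differences. The holding phase has excess consumption exactly $W_{s'-n}-W_{s+n}$. On $\mathcal E$, the excess consumption of the whole epoch is therefore
$$\frac1n\sum_{t=s+1}^{s+n}(W_{t-1}-W_{s+n})-\frac1n\sum_{t=s'-n+1}^{s'}(W_{t-1}-W_{s'-n})+\sum_{t\text{ in a window}}\xi_t,$$
up to an error of norm at most $6n\varepsilon$.

We bound the norms of these terms without conditioning on $\mathcal E$. Given the seed, $q$ is nonrandom. Each difference of $W$'s is thus a sum of at most $n$ bounded i.i.d. vectors, with expected norm at most $C\sqrt n+n\|h(q)\|$. The martingale sum has expected norm $O(\sqrt n)$. Since $n/\sqrt s\le\sqrt n$, excess consumption contributes $\tilde O(\sqrt n)$ to the cost.

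For $\gamma>1$, Lemma 4.1(b) bounds the losses in the holding phase and the windows by
$$\tilde O\big(1+s^{1-\kappa/2}+s^{\kappa/2}n^{1-\kappa}\big)=\tilde O\big(s^{\gamma/(2\gamma+2)}\big).$$
For $\gamma=1$, all $\|h(p_t)\|$ tend to zero uniformly on $\mathcal E$, so the total loss is $O(1)$. ∎

### B.4 Proof of Lemma 4.4

Put $\delta_i=S_i/(l-i)$. For $t=t_0+i$, define the bounded martingale difference
$$\eta_i=h_{p_t}(z_t)-h(p_t)-\zeta(z_t)+\bar\zeta.$$
On $\mathcal E$, if $\|\delta_i\|\le\underline d/2$ and $i+1<l$, then (2) gives
$$\delta_{i+1}=\delta_i+\frac{\eta_{i+1}+e_{i+1}}{l-i-1},\qquad\|e_{i+1}\|\le\Delta+3\varepsilon.$$
We have $\sum_{i'\le i}(l-i')^{-2}\le2/(l-i)$. By Hoeffding–Azuma, with probability at least $1-s^{-3}$,
$$\Big\|\sum_{i'=1}^i\frac{\eta_{i'}}{l-i'}\Big\|\le\frac j{\sqrt{l-i}}\qquad\text{for all }i<l.$$
Starting from $\delta_0=0$, induction yields
$$\|\delta_i\|\le\frac j{\sqrt{l-i}}+Cj(\Delta+\varepsilon)\le\frac{\underline d}2$$
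as long as $l-i\ge(4j/\underline d)^2$.

At the last such index, $\|S_i\|=O(j^2)$ and $O(j^2)$ rounds remain. If there is no such index, then $l=O(j^2)$. Each remaining round changes $S$ and the total loss by $O(1)$. Thus $\|S_l\|=O(j^2)$.

In the earlier rounds, Lemma 4.1(b) gives $\ell(p_t)\lesssim1/s+(\|\delta_i\|+3\varepsilon)^\kappa$. Sum this bound, using $\kappa\le2$ and $l\le3s$. ∎

### B.5 Proof of Theorem 4.1

**Part (a).** Always aiming at $0$ is order-blind. By (2), $\|h(p_t)\|\le3\varepsilon$ on $\mathcal E$. Lemma 4.1(b) and the martingale bound give epoch cost $O(\sqrt s+s\varepsilon)$. Hence $\mathcal R\le\tilde O(\sqrt T)$ for every $\gamma$.

For $\gamma=2$, split each epoch into blocks of length at most $M$, and track $\zeta=0$ in each. This requires at most $T/M+\log_2T$ blocks. Each contributes $\tilde O(1)$ by Lemma 4.4. Use whichever policy has the smaller bound.

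**Part (b).** Fix the seed and a $C^1$ density $w$ supported in $I$. Put $\bar\Lambda=\int w\Lambda\,d\theta$. On $\mathcal P_{2,\theta}$, Lemma 3.2 and Jensen's inequality give $\int wU\,d\theta\lesssim\sqrt{k\bar\Lambda}$. On $\mathcal P_{1,\theta}$ with $M=1$, the terms involving $U$ vanish. In both cases, Lemmas 3.2 and 3.3(b) give
$$\sqrt k\lesssim1+\bar\Lambda+\sqrt{(M-1)\bar\Lambda}+k^{1/4}+(1+\|w'\|_1)k^{3/2}/T.$$
Take $k=\lfloor\delta T\rfloor$, with $\delta>0$ sufficiently small in terms of $w$. For large $T$, the constant and the last two terms are absorbed into the left side. Hence, for some $\delta'>0$ depending only on $w$,
$$\bar\Lambda\ge\delta'\min\{\sqrt T,T/M\}.$$
Apply (1), whose remainder is constant on these families, and average over the seed. Requiring $1\le M\le\epsilon T$ with $\epsilon$ small absorbs the remainder and ensures that $T$ is large. ∎

### B.6 Proof of Theorem 4.2

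**Part (a).** Lemmas 4.1(c) and 4.3 give $\tilde O(T^{\gamma/(2\gamma+2)})$ with $M=1$. It remains to obtain $\tilde O(\sqrt T\,M^{(1-\kappa)/2})$ for $\gamma\ge2$. We then use whichever policy has the smaller bound.

In each epoch, set $n=\lceil j^7\sqrt{sM}\rceil$.

If $2n>s$, the epoch splits into $\tilde O(1)$ blocks of length at most $M$. Track $\zeta=0$ in each. Since $1<\kappa\le2$ and $s,M\le T$, the cost is
$$\tilde O(s^{1-\kappa/2})\le\tilde O(\sqrt T\,M^{(1-\kappa)/2}).$$

Otherwise $M\le n\le s/2$. Use $\hat q_{t-1}$ for $s+n<t\le s'-n$. Split each of the two remaining windows into at most $2n/M$ blocks of length at most $M$. Define
$$\chi(t)=\min\{1,(t-s)/n,(s'-t)/n\}.$$
In a block $(t_0,t_1]$, track
$$\zeta(z)=\chi(t_1)\,h_{\hat q_{t_0}}(z)+\frac{\chi(t_1)-\chi(t_0)}{t_1-t_0}\,W_{t_0}(\hat q_{t_0}).$$
On $\mathcal E$, Lemma 4.2 shows that the targets in this block sum to
$$\chi(t_1)W_{t_1}(q)-\chi(t_0)W_{t_0}(q).$$
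These sums and the excess consumption of the holding phase telescope to zero, because $\chi(s)=\chi(s')=0$. Only the tracking errors remain.

The function $\zeta-\bar\zeta$ is always bounded. Lemma 4.4 applies with $\Delta=Cj^5\sqrt s/n\le C/j^2$. The epoch cost is therefore
$$\tilde O\big(nM^{-\kappa/2}+s^{\kappa/2}n^{1-\kappa}+s^{1-\kappa/2}\big)=\tilde O\big(\sqrt s\,M^{(1-\kappa)/2}\big).$$
Sum over epochs. The exceptional seeds and the threshold for $j$ in Lemma 4.2 do not depend on $T$ or $M$.

**Part (b).** Fix the seed. For $\gamma>1$, take
$$k=\big\lceil\max\{T^{\gamma/(\gamma+1)},\sqrt{MT}\}\big\rceil.$$
For small $\epsilon$, we have $k\le T/2$. Also $(M-1)/k\le k/T$. Lemmas 3.2 and 3.3(a) give
$$\sqrt k\lesssim1+\Lambda+\sqrt{k/T}\,k^{1/\gamma}\Lambda^{1/\kappa}.$$
Consequently,
$$\Lambda\gtrsim\min\{\sqrt k,\ T^{\kappa/2}k^{1-\kappa}\}\gtrsim\rho(T,M).$$
For $\gamma=M=1$, take $k=\lfloor\delta\sqrt T\rfloor$ with a small constant $\delta$. The same lemmas give $\sqrt k\lesssim1+\Lambda+\delta\sqrt k$, so $\Lambda\gtrsim T^{1/4}$.

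Finally, $\max\{1,T^{1-\kappa/2}\}/\rho(T,M)$ tends to zero as $\epsilon\to0$, uniformly over the permitted pairs with $1\le M\le\epsilon T$. The claim follows from (1). ∎

### B.7 Proof of Corollary 4.1

By Theorem 4.2(a) and Fubini's theorem, some seed gives the upper bound for almost every $\theta$. Fix that seed. Theorem 4.2(b) supplies the matching lower bound.

Now take any order-blind policy. At each horizon, its regret $\mathcal R_T(\theta)$ is the expectation of a bounded function under a Gaussian shift, so it is continuous in $\theta$. For $n\ge2$, the set
$$O_n=\bigcup_{T\ge n}\{\theta:\mathcal R_T(\theta)>\sqrt T/\log T\}$$
is therefore open in $[-1,1]$. It is dense by Theorem 4.1(b). By Baire's theorem, $\bigcap_nO_n$ is a dense $G_\delta$ set. ∎
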